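# Instance-Optimal Finite-Time Regret of Thompson Sampling for Every Exponential Family

Claude

*Autonomous unpublished manuscript*

## Abstract

The Thompson sampling algorithms ExpTS and ExpTS$^+$ of Jin, Xu, Xiao and Anandkumar were analyzed under a uniform bound on the reward variance, although neither algorithm uses such a bound. We ask what their finite-time regret is without it. For every one-dimensional exponential family, every instance and every horizon $T$, we prove that ExpTS pulls a sub-optimal arm $O(1+L/D_{1-1/L})$ times in expectation, with a universal constant. Here $D_{1-1/L}$ is the Rényi divergence of order $1-1/L$ from that arm to the best arm, $L=4+\log^+(Th^2)$, and $h$ is their Hellinger distance.

For regular families, we prove a matching lower bound for all algorithms with a reasonable worst-case guarantee, outside an initial range of horizons. With two arms, we determine the regret of ExpTS up to universal constants at all horizons. The Rényi divergence cannot be replaced by the Kullback–Leibler divergence, for any algorithm. Finally, we show that ExpTS$^+$ has regret $O(\sigma\sqrt{KT}+\sum_i\Delta_i)$ in every family, where $\sigma^2$ is the largest variance among the $K$ arms actually present.

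## 1 Introduction

In a stochastic multi-armed bandit, an agent chooses an arm $A_t\in[K]$ in each round $t$ and observes an independent reward from that arm. We consider rewards from a known one-dimensional exponential family, with unknown means $\mu_1,\dots,\mu_K$, and label the arms so that $\mu_1$ is largest. If $\Delta_i=\mu_1-\mu_i$ and $T_i(T)$ is the number of pulls of arm $i$ in $T$ rounds, the regret is
$$R_\mu(T)=\sum_i\Delta_i\,\mathbb E[T_i(T)].$$
For a fixed instance and $T\to\infty$, the optimal growth of $\mathbb E[T_i(T)]$ is $\log T/\mathrm{kl}(\mu_i,\mu_1)$ (Lai and Robbins, 1985).

At a given horizon, the picture is less precise. Jin et al. (2022) introduced ExpTS and proved a bound of the form
$$\mathbb E[T_i(T)]=O\Big(1+\frac{V\log(e+T\Delta_i^2/V)}{\Delta_i^2}\Big),\tag{1.1}$$
assuming that every member of the family has variance at most $V$. Under the same assumption, their variant ExpTS$^+$ has regret $O(\sqrt{VKT}+\sum_i\Delta_i)$. The Poisson, exponential and Gamma families have no such $V$ unless the means are restricted. Even for Bernoulli rewards, (1.1) is very loose near the boundary. The number $V$ is not an input of either algorithm, which suggests the following question.

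> *How often does ExpTS pull a sub-optimal arm, up to a factor independent of the family, the instance and the horizon? Can another algorithm do better?*

A natural guess is the Lai–Robbins term, perhaps with an added cost for telling the two arms apart at constant confidence. We show that no algorithm satisfies this guess. Our **main contributions** are as follows.

- We bound $\mathbb E[T_i(T)]$ for ExpTS by a universal constant times $N_i(T)\asymp 1+L/D_{1-1/L}$, with no assumption on the family (Theorem 4.1). This implies (1.1), with $V$ replaced by the largest variance between $\mu_i$ and $\mu_1$.
- We prove that $N_i$ is also a lower bound (Theorem 4.4). Outside an initial range of horizons, ExpTS is therefore within a universal factor of every reasonable algorithm, on each instance separately. For two arms, its regret is of order $\Delta_2\min\{T,N_2(T)\}$ for all $T$ (Corollary 4.5).
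- We prove that ExpTS$^+$ adapts to the variances of the actual arms, with no logarithmic loss and no assumption on the family (Theorem 5.1).

The proof has three new ingredients. First, the usual single threshold between $\mu_i$ and $\mu_1$ is replaced by a sequence of thresholds that approach $\mu_1$ geometrically in Hellinger distance. Second, a stability inequality shows that moving to these thresholds loses only a constant fraction of the relevant divergence. Third, whenever over-estimation is cheap, the rewards have a heavy left tail, and we show that this tail makes under-estimation cheap as well.

**Table 1.** Finite-time guarantees. Worst-case bounds omit additive terms, $V(\cdot)$ is the variance function, and $\tilde O$ hides logarithms.

| Algorithm | Assumption | Pulls of arm $i$ | Worst-case regret | Reference |
|---|---|---|---|---|
| ExpTS | $V(\cdot)\le V$ | (1.1) | $\sqrt{VKT\log K}$ | Jin et al. (2022) |
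| ExpTS$^+$ | $V(\cdot)\le V$ | – | $\sqrt{VKT}$ | Jin et al. (2022) |
| Exp-KL-MS | $V(\cdot)$ is $C_L$-Lipschitz | $\tilde O(1+V(\mu_1)/\Delta_i^2+C_L/\Delta_i)$ | $\tilde O(\sqrt{V(\mu_1)KT})$ | Qin et al. (2025) |
| ExpTS | none | $N_i(T)$ | – | This paper |
| ExpTS$^+$ | none | – | $\sigma\sqrt{KT}$ | This paper |

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\log^+x=\max\{0,\log x\}$ and $x_+=\max\{0,x\}$, and assume $T\ge K\ge2$. Each arm has an i.i.d. reward sequence, whose $s$-th entry is revealed by its $s$-th pull. The average of the first $s$ entries of arm $i$ is $\hat\mu_{is}$, and $\hat\mu_i(t)=\hat\mu_{i,T_i(t)}$.

## 2 Related Work

Asymptotic optimality in exponential families is known for kl-UCB (Cappé et al., 2013), Thompson sampling (Korda et al., 2013) and other randomized policies (Baudry et al., 2023), under the hypotheses of those papers. Their remainder terms depend on the family and the instance. Lai (1987) obtained asymptotics involving $\log(T\Delta_i^2)$ when the variance is bounded away from zero and infinity. Ménard and Garivier (2017) proved minimax and asymptotic optimality under a variance bound. Jin et al. (2023) studied Thompson sampling with a general exploration probability, a parametrization that we adopt.

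The closest upper bounds are those for KL Maillard sampling (Qin et al., 2023, 2025). The main inequality of Qin et al. (2025) needs no variance bound. It is stated through KL divergences between shifted means and yields variance adaptivity for Lipschitz variance functions. It is not tight in general. For Bernoulli arms with $\mu_i=1/2$ and $\mu_1\to1$, it is at least of order $\log T/\log\log T$, whereas $N_i(T)=O(1)$. Bounded regret in the special case of a Bernoulli arm with $\mu_1=1$ was already observed by Maillard et al. (2011).

Garivier et al. (2019) proved non-asymptotic lower bounds in terms of KL divergences. Lattimore (2018) gave nearly matching finite-time bounds for Gaussian rewards. Wagenmaker and Foster (2023) studied non-asymptotic instance optimality with remainders that depend on the model class.

Our complexity measure comes from hypothesis testing. Pensia et al. (2024) showed that divergences of the type used below determine the sample complexity of a simple binary test with unequal error probabilities. Their result explains the form of our answer, although our proofs do not use it.

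## 3 Preliminaries on Exponential Families and Divergences

Let $\rho$ be a measure on $\mathbb R$ that is not concentrated at one point, and let $b(\lambda)=\log\int e^{\lambda x}\,d\rho(x)$. Assume that the interior $\Lambda$ of $\{b<\infty\}$ is nonempty. The family consists of the laws with density $e^{\lambda x-b(\lambda)}$, $\lambda\in\Lambda$. It is *regular* if $\{b<\infty\}$ is open. Only our lower bounds require regularity.

The means form the open interval $I=b'(\Lambda)$. For $x\in I$, let $\nu_x$, $\lambda_x$ and $V(x)$ be the corresponding law, natural parameter and variance. For $u\in\mathbb R$ and $x\in I$, define
$$\mathrm{kl}(u,x)=\sup_{\lambda\in\Lambda}\{(\lambda-\lambda_x)u-b(\lambda)+b(\lambda_x)\}.\tag{3.1}$$
This equals $\mathrm{KL}(\nu_u,\nu_x)$ for $u\in I$, and is almost surely finite when $u$ is an empirical mean. It is nondecreasing as either argument moves away from the other. Subtracting two instances of (3.1) gives
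$$\mathrm{kl}(u,x')=\mathrm{kl}(u,x)+\mathrm{kl}(x,x')+(\lambda_{x'}-\lambda_x)(x-u).\tag{3.2}$$

For laws $P,Q$ with densities $p,q$ and for $a\in(0,1)$, set
$$H_a(P,Q)=1-\int p^{1-a}q^a,\qquad J_a=-\log(1-H_a),\qquad h^2=H_{1/2}.$$
Then $D_{1-a}=J_a/a$ is the Rényi divergence of order $1-a$, and $h$ is the Hellinger metric. The total variation distance is at most $\sqrt2\,h$.

Both $H_a$ and $J_a$ are nonnegative and concave in $a$. Together with Jensen's inequality, this gives, for $0<a\le a'\le1/2$,
$$\frac a{a'}H_{a'}\le H_a\le2H_{a'},\qquad J_a\ge2aJ_{1/2},\qquad H_a\le J_a\le a\,\mathrm{KL}.\tag{3.3}$$

We abbreviate $H_a(\nu_x,\nu_{x'})$ to $H_a(x,x')$, and likewise for $J_a$ and $h$. Inside the family,
$$J_a(x,x')=(1-a)b(\lambda_x)+ab(\lambda_{x'})-b\big((1-a)\lambda_x+a\lambda_{x'}\big).\tag{3.4}$$
Thus all three quantities are continuous, and increase as either argument moves away from the other.

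The next inequality is proved in Appendix E.

**Lemma 3.1 (Stability).** *For all probability laws $P,Q,P',Q'$ and all $a\in(0,1/2]$,*
$$H_a(P,Q)\le18H_a(P',Q')+72h^2(P,P')+72e^{1/a}h^2(Q,Q').$$

## 4 Instance-Optimal Thompson Sampling for Exponential Family Rewards

The sampling distribution $\mathcal P(u,n)$ of Jin et al. (2022) is specified by its tails. For $x\in I$, it assigns probability $\frac12e^{-(n-1)\mathrm{kl}(u,x)}$ to $\{\theta>x\}$ when $x\ge u$, and to $\{\theta\le x\}$ when $x\le u$. Any remaining mass sits at the endpoints of $I$, which may be infinite. In particular, for $n=1$ each endpoint has mass $1/2$.

**Algorithm 1** (exploration probability $\epsilon\in(0,1]$).

1. Pull every arm once.
2. In round $t>K$, generate $\theta_i(t)$ independently for each arm. With probability $\epsilon$, draw it from $\mathcal P(\hat\mu_i(t-1),T_i(t-1))$. Otherwise set it to $\hat\mu_i(t-1)$.
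3. Pull an arm with the largest $\theta_i(t)$, breaking ties uniformly.

ExpTS is the case $\epsilon=1$, and ExpTS$^+$ is the case $\epsilon=1/K$. An arm with empirical mean $u$ after $n$ pulls satisfies, for $x\in I$,
$$\mathbb P(\theta>x)=\tfrac\epsilon2e^{-(n-1)\mathrm{kl}(u,x)}\ \ (u\le x),\qquad \mathbb P(\theta\le x)=\tfrac\epsilon2e^{-(n-1)\mathrm{kl}(u,x)}\ \ (u>x).\tag{4.1}$$

### 4.1 Challenges in an Analysis with Universal Constants

**No single threshold suffices.** The standard analysis fixes $x\in(\mu_i,\mu_1)$. It pays about $\log T/\mathrm{kl}(\mu_i,x)$ for over-estimating arm $i$, and at least $1/\mathrm{kl}(x,\mu_1)$ for under-estimating arm 1. For Bernoulli arms with $\mu_i=1/2$, $\mu_1\to1$ and $x=1-\delta$, the sum is of order $\log T/\log(1/\delta)+1/\delta$. No choice of $\delta$ keeps it bounded. With a sequence of thresholds, we can instead multiply the probability that arm $i$ exceeds one threshold by the time that all samples spend below the next.

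**Under-estimation carries a logarithm.** Chernoff bounds alone give an under-estimation cost of order $\log(Th^2)/h^2$, while the correct answer can be as small as $1/h^2$. We remove this logarithm when the KL divergence is much larger than $h^2$. In the opposite case, the logarithm belongs in the answer.

### 4.2 The Complexity of a Sub-Optimal Arm

For $\mu<\mu_1$ in $I$ and $S>0$, define
$$L(\mu;S)=4+\log^+\!\big(Sh^2(\mu,\mu_1)\big),\qquad N(\mu;S)=\frac1{H_{1/L(\mu;S)}(\mu,\mu_1)}.$$
Write $h_i=h(\mu_i,\mu_1)$ and $N_i(S)=N(\mu_i;S)$. We have $\max\{1,1/J\}\le(1-e^{-J})^{-1}\le1+1/J$ for $J>0$. Hence (3.3) gives
$$N\asymp1+\frac L{D_{1-1/L}(\nu_\mu,\nu_{\mu_1})},\qquad \frac1{2h^2}\le N\le\frac L{2h^2},\qquad N\le1+\frac L{2J_{1/2}}.\tag{4.2}$$
It also shows that
$$N(\mu;S')\le\frac{L(\mu;S')}{L(\mu;S)}\,N(\mu;S)\qquad\text{for }S\le S'.\tag{4.3}$$

In the setting of Pensia et al. (2024), $N$ is the order of the sample size needed to test $\nu_\mu$ against $\nu_{\mu_1}$, with a small constant error probability under the former and error probability $e^{-L}$ under the latter.

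### 4.3 Regret Analysis of ExpTS

**Theorem 4.1.** *Consider any one-dimensional exponential family and any instance. Let $\mu<\mu_1$ belong to $I$, and let $\mathcal A$ be a set of arms with means at most $\mu$. Then Algorithm 1 satisfies*
$$\sum_{j\in\mathcal A}\mathbb E[T_j(T)]\le C\Big(|\mathcal A|+\frac1\epsilon\Big)N(\mu;\epsilon T).$$
*In particular, ExpTS satisfies $\mathbb E[T_i(T)]\le CN_i(T)$ for every sub-optimal arm $i$.*

**Corollary 4.2.** *The following statements hold in every family.*

1. *With $V_i=\max_{x\in[\mu_i,\mu_1]}V(x)$, ExpTS satisfies*
$$R_\mu(T)\le C\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{V_i\log(e+T\Delta_i^2/V_i)}{\Delta_i}\Big).$$
2. *For $1/K\le\epsilon\le1$, Algorithm 1 satisfies $\sum_ih_i\,\mathbb E[T_i(T)]\le C\sqrt{KT\log(eK\epsilon)}$.*
3. *For fixed $\epsilon$ and every sub-optimal arm $i$, $\limsup_{T\to\infty}\mathbb E[T_i(T)]/\log T\le1/\mathrm{kl}(\mu_i,\mu_1)$.*

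**Remark 4.3.** If $V(\cdot)$ is $C_L$-Lipschitz, then $V_i\le V(\mu_1)+C_L\Delta_i$, so ExpTS has the type of variance adaptivity proved for Exp-KL-MS. Formula (3.4) gives explicit answers in common cases. With $L=L(\mu_i;T)$:

- For Poisson rewards, $N_i\asymp1+L\mu_1/\Delta_i^2$.
- For exponential rewards with $\mu_1\ge2\mu_i$, $N_i\asymp1+L/\log(\mu_1/\mu_i)$.
- For Bernoulli rewards in the limit $\mu_1\to1$, $N_i\asymp1/\Delta_i$.

### 4.4 Matching Lower Bounds

A lower bound on a given instance must exclude policies that simply guess the best arm. For $\alpha\ge1$, call a policy *$\alpha$-efficient* at horizon $T$ if
$$\sum_jh_j\,\mathbb E[T_j(T)]\le\alpha\sqrt{KT}$$
on every $K$-armed instance of the family. Here $h_j$ is the Hellinger distance to the best arm of that instance. Both the policy and $\alpha$ may depend on $T$, $K$ and the family.

By Corollary 4.2, ExpTS$^+$ is $C$-efficient and ExpTS is $C\sqrt{\log K}$-efficient. By Cauchy–Schwarz, a policy with $\mathbb E[T_j(T)]\le B/h_j^2$ for all sub-optimal arms of all instances, where $B\ge1$, is $\sqrt B$-efficient.

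Let $R_{\max}\le\infty$ be the supremum of the support, and put $\omega=\nu_{\mu_1}((-\infty,R_{\max}))$. Thus $\omega=1-\mu_1$ for Bernoulli rewards, and $\omega=1$ for Gaussian, Poisson and Gamma rewards.

**Theorem 4.4.** *There is a universal constant $C_1$ such that the following holds in every regular family. If a policy is $\alpha$-efficient at horizon $T$ and $T\min\{h_i^2,\omega\}\ge C_1\alpha^2K$, then*
$$\mathbb E[T_i(T)]\ge c\,N_i\big(T/(\alpha^2K)\big).$$

The condition on $\omega$ says that an arm could be noticeably better than arm 1. If $T\omega$ is small, a policy can stay with arm 1 until it sees a reward below $R_{\max}$, and will usually never try arm $i$.

**Corollary 4.5.** *Let the family be regular.*

1. *Suppose that $T\omega\ge C_1\alpha^2K$, and that $Th_i^2\ge C_1\alpha^4K^2$ for every sub-optimal arm. On this instance, the regret of ExpTS is at most $C$ times the regret of any $\alpha$-efficient policy.*
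2. *For $K=2$, all $\mu_2<\mu_1$ and all $T\ge2$, ExpTS satisfies $R_\mu(T)\asymp\Delta_2\min\{T,N_2(T)\}$.*

The Rényi divergence is needed even for bounded rewards.

**Proposition 4.6.** *Fix $B\ge1$. For every sufficiently large $T$, there is an exponential family on three points of $[0,1]$ in which no policy satisfies*
$$\mathbb E[T_i(T)]\le B\Big(\frac1{h_i^2}+\frac{\log T}{\mathrm{kl}(\mu_i,\max_j\mu_j)}\Big)$$
*for the sub-optimal arm $i$ of every two-armed instance.*

## 5 Variance-Adaptive Minimax Optimality of ExpTS$^+$

**Theorem 5.1.** *In every one-dimensional exponential family, ExpTS$^+$ satisfies*
$$R_\mu(T)\le C\Big(\sigma\sqrt{KT}+\sum_i\Delta_i\Big),\qquad \sigma^2=\max_{i\in[K]}V(\mu_i).$$

**Remark 5.2.** Since $\sigma^2\le V$, this contains the worst-case bound of Jin et al. (2022). It requires no control of the variance between the means of the arms. For increasing variance functions, including the Poisson, Gamma and inverse Gaussian cases, the main term is $\sqrt{V(\mu_1)KT}$. By Corollary 4.2, the same algorithm is asymptotically optimal.

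## 6 Conclusions

Up to universal constants, ExpTS pulls a sub-optimal arm no more often than a test that knows both distributions would sample it. This sample size is governed by a Rényi divergence whose order depends on the horizon, and the KL divergence emerges only in the limit.

We have not optimized the constants, and those produced by the proofs are large. For $K>2$, our bounds on the pulls of an individual arm match only once $Th_i^2$ exceeds a polynomial in $K$. A characterization at shorter horizons would have to account for all the arms together, and we leave it open.

## Appendix A. Proof of the Finite-Time Upper Bound

### A.1 Proof of the Main Result

Fix $\mu<\mu_1$ and write
$$h=h(\mu,\mu_1),\quad L=L(\mu;\epsilon T),\quad N=N(\mu;\epsilon T),\quad d=1/N,\quad m=\lfloor L\rfloor-1,\quad\gamma=10^{-3}.$$
Since $d\le2h^2$, there is a point $y\in(\mu,\mu_1)$ with
$$h^2(\mu,y)=\gamma d.\tag{A.1}$$
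Define
$$\tau(x)=\#\{K<t\le T:\max_l\theta_l(t)\le x\},\qquad U_j=\#\{K<t\le T:A_t=j,\ \theta_j(t)\le y\}.$$

**Lemma A.1.** *There are thresholds $y=x_0<x_1\le\dots\le x_m<\mu_1$ such that, for $1\le k\le m$,*
$$\mathrm{kl}(y,x_k)\ge kd/144,\qquad \epsilon\,\mathbb E[\tau(x_k)]\le Ce^{4k}N.$$

We prove the lemma in Section A.2. Decompose
$$\sum_{j\in\mathcal A}\mathbb E[T_j(T)]=\underbrace{\sum_{j\in\mathcal A}\mathbb E[U_j]}_{A}+\underbrace{\sum_{j\in\mathcal A}\mathbb E[T_j(T)-U_j]}_{B}.$$

**Bounding Term $A$.** The $U_j$ count disjoint sets of rounds, all of which are counted by $\tau(x_1)$. Hence $A\le CN/\epsilon$.

**Bounding Term $B$.** Fix $j\in\mathcal A$ and let $n_0=1+\lceil720N\rceil$. At most $n_0$ pulls of arm $j$ occur with $T_j(t-1)<n_0$.

We have $\mathrm{kl}(y,\mu_j)\ge2h^2(\mu,y)=2\gamma d$. By Lemma E.1, the expected number of pulls made with $\hat\mu_j(t-1)>y$ is therefore at most $\sum_{n\ge1}e^{-2n\gamma d}\le N/(2\gamma)$.

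Now condition on a history $\mathcal F_{t-1}$ with $T_j(t-1)\ge n_0$ and $\hat\mu_j(t-1)\le y$. Put $x_{m+1}=+\infty$. For $0\le k\le m$, (4.1) and Lemma A.1 give
$$\mathbb P(\theta_j(t)>x_k\mid\mathcal F_{t-1})\le\tfrac\epsilon2e^{-5k},\qquad \mathbb P(\theta_j(t)\le x_{k+1}\mid\mathcal F_{t-1})\ge\tfrac12.$$
The samples are conditionally independent, so
$$\begin{aligned}
\mathbb P(A_t=j,\ x_k<\theta_j(t)\le x_{k+1}\mid\mathcal F_{t-1})
&\le\tfrac\epsilon2e^{-5k}\,\mathbb P\big(\max_{l\ne j}\theta_l(t)\le x_{k+1}\mid\mathcal F_{t-1}\big)\\
&\le\epsilon e^{-5k}\,\mathbb P\big(\max_l\theta_l(t)\le x_{k+1}\mid\mathcal F_{t-1}\big).
\end{aligned}$$
Summing over $t$ and $k$ bounds the expected number of remaining pulls by
$$\sum_{k=0}^{m-1}e^{-5k}\epsilon\,\mathbb E[\tau(x_{k+1})]+\epsilon Te^{-5m}\le CN+h^{-2}\le CN.$$
Here we used $m\ge\log^+(\epsilon Th^2)$ and (4.2). Consequently,
$$\mathbb E[T_j(T)-U_j]\le CN.\tag{A.2}$$

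**Putting It Together.** We obtain $A+B\le C(1/\epsilon+|\mathcal A|)N$, which is Theorem 4.1. ∎

### A.2 Proof of Supporting Lemmas

Let $z_*$ be the mean with $\lambda_{z_*}=(\lambda_\mu+\lambda_{\mu_1})/2$. We need three estimates of the under-estimation time. Parts (a) and (b) follow ideas of Qin et al. (2025) and Jin et al. (2022), respectively. Part (c) is new.

**Lemma A.2.** *Let $x\in I$, $x<\mu_1$ and $\kappa=h^2(x,\mu_1)$. In expectation, at most $1/\kappa$ of the rounds counted by $\tau(x)$ have $\hat\mu_1(t-1)>x$. Moreover:*

- **(a)** $\epsilon\,\mathbb E[\tau(x)]\le5/\kappa^2$.
- **(b)** $\epsilon\,\mathbb E[\tau(x)]\le4\big(4+\log^+(\epsilon T\kappa)\big)/\kappa$.
- **(c)** *If $h\le10^{-4}$, $\mathrm{kl}(\mu,\mu_1)\ge8h^2$ and $\mu<x\le z_*$, then* $\epsilon\,\mathbb E[\tau(x)]\le85/\kappa$.

#### A.2.1 Proof of Lemma A.2

We start with the argument of Agrawal and Goyal (2017). Condition on the entire reward sequence of arm 1. Let $G_s$ be the probability that its sample exceeds $x$ after $s$ pulls.

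Consider the rounds in which $T_1(t-1)=s$ and all other samples are at most $x$. In each of them, $\theta_1(t)>x$ has conditional probability $G_s$. This event forces a pull of arm 1, so it occurs in at most one such round. These rounds therefore contribute at most $1/G_s-1$ to the conditional expectation of $\tau(x)$.

Put $W_s=\mathrm{kl}(\hat\mu_{1s},x)$. If $\hat\mu_{1s}>x$, then $1/G_s-1\le e^{-(s-1)W_s}$ by (4.1). By (3.1), $sW_s$ is at least the log-likelihood ratio of $\nu_{\mu_1}$ to $\nu_x$ on the first $s$ rewards. For $s\ge2$, it follows that
$$\mathbb E\,e^{-(s-1)W_s}\le\mathbb E\,e^{-sW_s/2}\le(1-\kappa)^s.$$
The total contribution is at most $1+\sum_{s\ge2}(1-\kappa)^s\le1/\kappa$, which proves the first assertion.

If $\hat\mu_{1s}\le x$, then $1/G_s=(2/\epsilon)e^{(s-1)W_s}$. For $w\ge0$, define
$$r(w)=\inf\{r\ge0:\mathrm{kl}(x-r,x)>w\},\qquad \zeta(w)=\kappa+(\lambda_{\mu_1}-\lambda_x)r(w).$$
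Since $\mathrm{kl}(x,\mu_1)\ge\kappa$, (3.2) and Lemma E.1 give
$$\mathbb P(\hat\mu_{1s}\le x)\le e^{-s\kappa},\qquad \mathbb P(\hat\mu_{1s}\le x,\ W_s>w)\le e^{-s(w+\zeta(w))}.$$
Integrating the tail, for every $\bar w\in[0,\infty]$,
$$\mathbb E\big[e^{(s-1)W_s};\ \hat\mu_{1s}\le x,\ W_s\le\bar w\big]\le e^{-s\kappa}+\int_0^{\bar w}(s-1)e^{-w-s\zeta(w)}\,dw.\tag{A.3}$$

**Part (a).** Take $\bar w=\infty$ and use $\sum_{s\ge1}(s-1)e^{-s\zeta}=(e^\zeta-1)^{-2}\le\zeta^{-2}$. This yields
$$\epsilon\,\mathbb E[\tau(x)]\le\frac3\kappa+2\int_0^\infty\frac{e^{-w}}{\zeta(w)^2}\,dw.\tag{A.4}$$
The claim follows from $\zeta\ge\kappa$ and $\kappa\le1$.

**Part (b).** Let $S=\epsilon T$ and $w_s=(2/s)\log^+(2S/s)$. Let $\mathcal E$ be the event that $\hat\mu_{1s}\le x$ and $W_s>w_s$ for some $s$. It depends only on the rewards of arm 1.

For $2^l\le s<2^{l+1}$, we have $w_s\ge2^{-l}\log^+(S/2^l)$. Applying (3.2) and Lemma E.1 on each such block gives
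$$\mathbb P(\mathcal E)\le\sum_{l\ge0}\frac{2^l}{S}e^{-2^l\kappa}\le\frac2{S\kappa}.$$
Thus $\mathcal E$ contributes at most $2/\kappa$ to $\epsilon\,\mathbb E[\tau(x)]$.

Outside $\mathcal E$, use (A.3) with $\bar w=w_s$. Its right side is at most
$$e^{-s\kappa}\big(1+2\log^+(S\kappa)\big)+2\log^+\frac2{s\kappa}.$$
Comparison with an integral gives $\sum_s\log^+(2/(s\kappa))\le2/\kappa$. Adding all contributions, we get $\epsilon\,\mathbb E[\tau(x)]\le(13+4\log^+(S\kappa))/\kappa$.

**Part (c).** Let $Z=\log(d\nu_\mu/d\nu_{\mu_1})$. In this part, moments and probabilities of $Z$ refer to $\nu_\mu$. Put $D=\mathbb EZ=\mathrm{kl}(\mu,\mu_1)$.

*Step 1: the left tail of the rewards is heavy.* We claim that
$$\mathbb E(Z-D)_+^3\ge h^2.\tag{A.5}$$
The function $z-1+e^{-z}-2(1-e^{-z/2})^2$ vanishes at zero and has derivative $(1-e^{-z/2})^2$. It is therefore at most $z_+^3/12$. Since $\mathbb Ee^{-Z}=1$ and $\mathbb E(1-e^{-Z/2})^2=2h^2$, we obtain $D\le4h^2+\mathbb EZ_+^3/12$. Hence $\mathbb EZ_+^3\ge48h^2$.

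Markov's inequality and $1-e^{-4h}\ge2h$ give $\mathbb P(Z>8h)\le1/2$. Writing $v=\|(Z-D)_+\|_3$, we get
$$v\ge\mathbb E(Z-D)_+=\mathbb E(D-Z)_+\ge(D-8h)/2.$$
Therefore $(48h^2)^{1/3}\le\|Z_+\|_3\le v+D\le3v+8h$. For $h\le10^{-4}$ this implies $v\ge h^{2/3}$, proving (A.5).

*Step 2: the divergence grows slowly to the left of $x$.* The function $\zeta$ is unchanged by an increasing affine transformation of the rewards. We may thus assume that the reward is $-Z$ and that $\rho=\nu_\mu$. Then $\lambda_\mu=0$, $\lambda_{\mu_1}=1$ and $0<\lambda_x\le1/2$.

Fix $0\le r\le h$. By (3.1), $\mathrm{kl}(x-r,x)$ is the supremum over $\Lambda$ of the concave function
$$g(\lambda)=(\lambda_x-\lambda)r-\mathrm{kl}(x,b'(\lambda)),\qquad g(\lambda_x)=0.$$
Let $t=4(1+\sqrt r/h)$. Then $h^2t^2\ge16r$ and $h^2t^3/6\le1$. If $-t\in\Lambda$, then (A.5) and $e^z\ge1+z+z_+^3/6$ give
$$\mathrm{kl}(x,b'(-t))\ge\mathrm{kl}(\mu,b'(-t))=\log\mathbb Ee^{t(Z-D)}\ge\log\Big(1+\frac{h^2t^3}6\Big)\ge\frac{h^2t^3}{12}\ge\Big(t+\frac12\Big)r.$$
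So $g(-t)\le0$, and concavity gives $g\le0$ to the left of $-t$. If $-t\notin\Lambda$, no parameter lies to the left of $-t$. In both cases,
$$\mathrm{kl}(x-r,x)\le(t+\tfrac12)r\le F(r):=5r+4r^{3/2}/h.$$

*Step 3: integration.* We now have $r(w)\ge F^{-1}(w)$ for $w\le F(h)$, and $r(w)\ge h$ for larger $w$. Also $\zeta(w)\ge\kappa+r(w)/2$ and $\kappa\le h^2$. Hence
$$\int_0^\infty\frac{e^{-w}}{\zeta(w)^2}\,dw\le\int_0^\infty\frac{5+6\sqrt r/h}{(\kappa+r/2)^2}\,dr+\frac4{h^2}=\frac{10}\kappa+\frac{6\sqrt2\,\pi}{h\sqrt\kappa}+\frac4{h^2}\le\frac{41}\kappa.$$
Substitution into (A.4) proves (c). ∎

#### A.2.2 Proof of Lemma A.1

For $1\le k\le m$, define $z_k\in(\mu,\mu_1)$ by
$$h^2(z_k,\mu_1)=\kappa_k:=\gamma h^2e^{-2k}.$$
These points increase with $k$. Since $h(\mu,y)+h(z_k,\mu_1)<h$, the triangle inequality and monotonicity give $y<z_k$.

Let $a=1/(k+1)\in[1/L,1/2]$ and $H=H_a(\mu,\mu_1)$. By (3.3), $H\ge d/2$ and $H\ge2h^2/(k+1)$. Lemma 3.1 gives
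$$H\le18H_a(y,z_k)+72\gamma d+72\gamma e^{1-k}h^2\le18H_a(y,z_k)+216\gamma H.$$
Thus $H_a(y,z_k)\ge H/36\ge d/72$, and so
$$\mathrm{kl}(y,z_k)\ge(k+1)d/72.\tag{A.6}$$

**Case 1: $h>10^{-4}$.** Take $x_k=z_k$. Lemma A.2(a) gives $\epsilon\,\mathbb E[\tau(x_k)]\le Ce^{4k}\le Ce^{4k}N$.

**Case 2: $d\le8h^2/L$.** Take $x_k=z_k$. Lemma A.2(b) gives $\epsilon\,\mathbb E[\tau(x_k)]\le4L/\kappa_k\le Ce^{2k}N$.

**Case 3: $h\le10^{-4}$ and $d>8h^2/L$.** Take $x_k=\min\{z_k,z_*\}$. For the pair $(\mu,\mu_1)$ we have $J_{1/2}\le2h^2$, and hence $J_{1/L}\ge d\ge4J_{1/2}/L$. Formula (3.4) yields
$$J_{2/L}(\mu,z_*)=J_{1/L}(\mu,\mu_1)-\frac2LJ_{1/2}(\mu,\mu_1)\ge\frac12J_{1/L}(\mu,\mu_1).$$
It follows that $H_{2/L}(\mu,z_*)\ge1-\sqrt{1-d}\ge d/2$. By (3.3), $h^2(\mu,z_*)\ge d/4$, so $y<z_*$.

Lemma 3.1 with $Q=Q'=\nu_{z_*}$ gives $d/2\le18H_{2/L}(y,z_*)+72\gamma d$. Therefore
$$\mathrm{kl}(y,z_*)\ge\frac L2H_{2/L}(y,z_*)\ge Ld/144.$$
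Together with (A.6), this proves the required bound on $\mathrm{kl}(y,x_k)$.

Finally, $\mathrm{kl}(\mu,\mu_1)\ge Ld>8h^2$, so Lemma A.2(c) applies. Since $h^2(x_k,\mu_1)\ge\kappa_k$, it gives $\epsilon\,\mathbb E[\tau(x_k)]\le85/\kappa_k\le Ce^{2k}N$. ∎

## Appendix B. Proof of Corollary 4.2

**Part 1.** Take $\mu=\mu_i$ in the definition of $z_*$. By (3.4) and the identity $\mathrm{kl}(u,x)=\int_u^x(z-u)V(z)^{-1}dz$,
$$J_{1/2}(\mu_i,\mu_1)=\tfrac12\big(\mathrm{kl}(z_*,\mu_i)+\mathrm{kl}(z_*,\mu_1)\big)\ge\Delta_i^2/(8V_i).$$
Since $h_i^2\le J_{1/2}$, (4.2) gives $N_i(T)\le1+(4+\log^+(TJ_{1/2}))/(2J_{1/2})$. This expression decreases in $J_{1/2}$, and Theorem 4.1 gives the claim.

**Part 2.** For $\eta>0$, apply Theorem 4.1 to the arms with $h_i\ge\eta$, taking $\mu$ to be their largest mean. By (4.2), their expected total number of pulls is at most $CK(4+\log^+(\epsilon T\eta^2))/\eta^2$.

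Let $\Gamma=\log(eK\epsilon)$ and $\eta_0=\sqrt{K\Gamma/T}$. Integrating over $\eta$, and using the trivial bound $T$ below $\eta_0$, gives
$$\sum_ih_i\,\mathbb E[T_i(T)]\le T\eta_0+\frac{CK(6+\log(\epsilon K\Gamma))}{\eta_0}\le C\sqrt{KT\Gamma}.$$

**Part 3.** Fix any $\mu_i<y<x<\mu_1$ and let $n_0=1+\lceil\log T/\mathrm{kl}(y,x)\rceil$. Once arm $i$ has at least $n_0$ pulls and empirical mean at most $y$, its sample exceeds $x$ with probability at most $1/T$. Hence
$$\mathbb E[T_i(T)]\le n_0+\frac1{\mathrm{kl}(y,\mu_i)}+1+\mathbb E[\tau(x)].$$
By Lemma A.2(a), the last term is bounded in $T$. Divide by $\log T$, let $T\to\infty$, and then let $y\downarrow\mu_i$ and $x\uparrow\mu_1$. ∎

## Appendix C. Proof of the Lower Bounds

Take $C_1=e^{40}$. For a sub-optimal arm $i$ and a number $S>0$, write
$$h=h_i,\qquad M=Sh^2,\qquad L=L(\mu_i;S),\qquad N=N_i(S).$$

**Lemma C.1.** *Suppose that $M\ge C_1$.*

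- **(a)** *If a law $Q$ satisfies $h^2(\nu_{\mu_1},Q)\le4h^2M^{-1/2}$, then $H_{20/L}(\nu_{\mu_i},Q)\le C/N$.*
- **(b)** *If $\omega\le4h^2M^{-1/2}$, then $N\le C/h^2$.*

**Lemma C.2.** *In a regular family, for every $0<\eta\le\omega/4$ there is $\mu'>\mu_1$ with $h^2(\mu_1,\mu')=\eta$.*

### C.1 Proof of Theorem 4.4

We use the alternative instance of Lai and Robbins (1985), but compare the two experiments with $H_a$. Let $S=T/(\alpha^2K)$, so that $M\ge C_1$ and $S\omega\ge C_1$. Since $N\le SL/(2M)\le T$, we may assume that $\mathbb E[T_i(T)]\le T/4$.

Put $n=\lfloor2\mathbb E[T_i(T)]\rfloor$ and $\mathcal E=\{T_i(T)\le n\}$. Then $n\le T/2$ and $\mathbb P(\mathcal E)\ge1/2$.

Let $\eta=\min\{h^2M^{-1/2},\omega/4\}$ and take $\mu'$ from Lemma C.2. Let $\mathbb P'$ refer to the instance in which the mean of arm $i$ is changed to $\mu'$. In that instance, every other arm is at distance at least $\sqrt\eta$ from the best arm. Efficiency gives $\sqrt\eta\,\mathbb E'[T-T_i(T)]\le T/\sqrt S$, and therefore
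$$\mathbb P'(\mathcal E)\le\beta:=2/\sqrt{S\eta}.$$

The event $\mathcal E$ is determined by the first $n$ rewards of arm $i$, the rewards of the other arms, and the policy's randomization. Apply Hölder's inequality on $\mathcal E$ and on its complement to the two laws of these variables. For $a\le1/2$, we obtain
$$1-nH_a(\mu_i,\mu')\le(1-H_a(\mu_i,\mu'))^n\le\mathbb P'(\mathcal E)^a+\mathbb P(\mathcal E^c)^{1-a}\le\beta^a+2^{-1/2}.$$
Consequently,
$$\beta^a\le\tfrac18\quad\Longrightarrow\quad\mathbb E[T_i(T)]\ge\frac1{12H_a(\mu_i,\mu')}.\tag{C.1}$$

**Case 1: $\eta=h^2M^{-1/2}$.** Here $\beta=2M^{-1/4}\le M^{-1/5}$. The choice $a=20/L\le1/2$ satisfies $\beta^a\le1/8$. Lemma C.1(a) and (C.1) give the result.

**Case 2: $\eta=\omega/4$.** Here $\beta\le4/\sqrt{C_1}$, so (C.1) applies with $a=1/2$. Since $h(\mu_i,\mu')\le2h$, it gives $\mathbb E[T_i(T)]\ge1/(48h^2)$. Lemma C.1(b) completes the proof. ∎

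### C.2 Proof of Corollary 4.5

**Part 1.** With $S=T/(\alpha^2K)$, the hypothesis gives $Sh_i^2\ge\sqrt{Th_i^2}$. By (4.3), $N_i(T)\le2N_i(S)$. Compare Theorems 4.1 and 4.4 for each arm, and sum with weights $\Delta_i$.

**Part 2.** The upper bound follows from Theorem 4.1 and $T_2(T)\le T$. For the lower bound, we first show that
$$\mathbb E[T_2(T)]\ge c\min\{T,h^{-2}\}.\tag{C.2}$$
Let $n=\lfloor4\mathbb E[T_2(T)]\rfloor$. We may assume that $n<T/2$. The event $\{T_2(T)\le n\}$ has probability at least $3/4$. If both arms have mean $\mu_1$, symmetry makes its probability at most $1/2$. Thus $\nu_{\mu_2}^{\otimes n}$ and $\nu_{\mu_1}^{\otimes n}$ have total variation distance at least $1/4$. That distance is at most $\sqrt{2nh^2}$, which proves (C.2).

For two arms, ExpTS is $\alpha_0$-efficient with a universal $\alpha_0$. Put $S=T/(2\alpha_0^2)$, so that $N_2(T)\le CN$ by (4.3). There are three cases.

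- If $M\le C_1^2$, then $N\le C/h^2$ by (4.2), and (C.2) suffices.
- If $M>C_1^2$ and $S\omega<C_1$, then $\omega\le h^2M^{-1/2}$. Lemma C.1(b) shows that (C.2) again suffices.
- If $M>C_1^2$ and $S\omega\ge C_1$, then Theorem 4.4 applies. ∎

### C.3 Proof of Proposition 4.6

Let $p=T^{-1/2}$. Give $\rho$ the masses $1/T$, $1-p-1/T$ and $p$ at the points $-T$, $0$ and $1$. An increasing affine map moves these points into $[0,1]$ without changing any divergence. Take $\lambda_{\mu_2}=0$ and $\lambda_{\mu_1}=1$.

Uniformly for $a\in[0,1]$, we have $b(a)=p(e^a-1)+O(1/T)$. Also $b'(0)=p-1$. Therefore
$$\mathrm{kl}(\mu_2,\mu_1)=1+O(p),\qquad J_a(\mu_2,\mu_1)=p\big(a(e-1)+1-e^a\big)+O(1/T).$$
The expression in parentheses lies between $0.4a$ and $a$ for $a\le1/2$. In particular $h^2\asymp p$. We also have $\omega=1-O(p)$.

Suppose that a policy has the stated guarantee. Since $\mathrm{KL}\ge2h^2$ for every pair of laws, it is $\alpha$-efficient with $\alpha^2=B(1+\log T)$. For $S=T/(2\alpha^2)$ and large $T$, we have $L\asymp\log T$ and $N\asymp L/p$. Theorem 4.4 then gives $\mathbb E[T_2(T)]\ge c\sqrt T\log T$. The assumed guarantee gives $\mathbb E[T_2(T)]\le CB\sqrt T$, a contradiction for large $T$. ∎

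### C.4 Proof of Supporting Lemmas

**Proof of Lemma C.1.** We have $L=4+\log M\ge44$. Lemma 3.1, (3.3) and (4.2) give
$$H_{20/L}(\nu_{\mu_i},Q)\le\frac{360}N+288h^2e^{L/20+2-L/2}\le\frac{360}N+\frac{Ch^2}L\le\frac CN,$$
which is (a).

In (b), we have $\omega<1$, so $R_{\max}$ is a finite atom. Let $Q$ be the point mass there. Then $h^2(\nu_{\mu_1},Q)=1-\sqrt{1-\omega}\le\omega$, so (a) applies. With $q=\nu_{\mu_i}(\{R_{\max}\})$, we obtain
$$\frac CN\ge1-q^{1-20/L}\ge1-\sqrt q=h^2(\nu_{\mu_i},Q)\ge(h-2hM^{-1/4})^2\ge\frac{h^2}4.\qquad∎$$

**Proof of Lemma C.2.** By continuity, it suffices to show that $\sup_{x>\mu_1}h^2(\mu_1,x)\ge\omega/2$. Let $\lambda_x\uparrow\sup\Lambda$.

If this endpoint is finite, regularity and Fatou's lemma give $b(\lambda_x)\to\infty$. Then (3.4) gives $h^2(\mu_1,x)\to1$.

If it is infinite, then $\nu_x((-\infty,r])\to0$ for every $r<R_{\max}$. By Cauchy–Schwarz,
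$$1-h^2(\mu_1,x)\le\sqrt{\nu_x((-\infty,r])}+\sqrt{\nu_{\mu_1}((r,\infty))}.$$
Letting $\lambda_x\to\infty$ and then $r\uparrow R_{\max}$ shows that the supremum is at least $1-\sqrt{1-\omega}\ge\omega/2$. ∎

## Appendix D. Proof of the Worst-Case Bound for ExpTS$^+$

Let $p,q$ be the densities of arms $i$ and 1. Cauchy–Schwarz gives
$$\Delta_i(1-h_i^2)=\int(x-\mu_i)\sqrt p\,(\sqrt q-\sqrt p)-\int(x-\mu_1)\sqrt q\,(\sqrt p-\sqrt q)\le3\sigma h_i.\tag{D.1}$$

**Regret Decomposition.** If $\Delta_i\le15\sigma$, then (D.1) gives $\Delta_i\le18\sigma h_i$. By Corollary 4.2(2), all such arms together contribute at most $C\sigma\sqrt{KT}$.

Call the other arms *far*. For a far arm $i$, let $y_i$ and $U_i$ be the quantities of Section A.1 with $\mu=\mu_i$ and $\epsilon=1/K$. The regret due to far arms is
$$\underbrace{\sum_{i\text{ far}}\Delta_i\,\mathbb E[U_i]}_A+\underbrace{\sum_{i\text{ far}}\Delta_i\,\mathbb E[T_i(T)-U_i]}_B.$$

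**Bounding Term $A$.** We first locate $y_i$. By (D.1), $h_i^2\ge4/5$, while $h^2(\mu_i,y_i)\le10^{-3}$ by (A.1). The triangle inequality gives $h^2(y_i,\mu_1)\ge1/2$.

Put $v=\mu_i+4\sigma$. Chebyshev's inequality and the total variation bound give $\nu_{y_i}(X>v)\le1/16+\sqrt{0.002}\le0.11$. Every real $X$ satisfies
$$X\le v+\Delta_i\mathbf 1\{X>v\}+(X-\mu_1)_+.$$
The family is stochastically increasing in its mean, so the last term has expectation at most $\sigma$ under $\nu_{y_i}$. Thus
$$y_i\le\mu_i+5\sigma+0.11\Delta_i\le\mu_1-\Delta_i/2.\tag{D.2}$$

Let $r_0=\sigma\sqrt{T/K}$. By Lemma A.2(a),
$$\sum_{i\text{ far}}\mathbb E[U_i]\le\mathbb E\big[\tau(\max_{i\text{ far}}y_i)\big]\le20K.$$
Far arms with $\Delta_i\le r_0$ therefore contribute at most $20\sigma\sqrt{KT}$ to $A$.

Now consider a far arm with $\Delta_i>r_0$. By the first assertion of Lemma A.2, in expectation at most two rounds counted by $U_i$ have $\hat\mu_1(t-1)>y_i$. In each other round counted by $U_i$, (D.2) gives $\Delta_i\le2W$, where $W=\sup_s|\hat\mu_{1s}-\mu_1|$. Such a round costs $\Delta_i\le4W^2/r_0$, and there are at most $T$ of them over all arms.

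The empirical means form a reverse martingale, so Doob's inequality gives $\mathbb EW^2\le4\sigma^2$. Altogether,
$$A\le36\sigma\sqrt{KT}+2\sum_i\Delta_i.$$

**Bounding Term $B$.** Let $u=\Delta_i/(3\sigma)>5$. By (D.1), $J_{1/2}(\mu_i,\mu_1)\ge\log u$. Hence (4.2) gives
$$N_i(T/K)\le3+\frac{\log\sqrt{T/K}}{\log u}.$$
The function $u/\log u$ increases for $u\ge e$. Considering $u\ge\sqrt{T/K}$ and $u<\sqrt{T/K}$ separately, we find that
$$\Delta_iN_i(T/K)\le4\Delta_i+3\sigma\sqrt{T/K}.$$
By (A.2), $B\le C(\sigma\sqrt{KT}+\sum_i\Delta_i)$.

**Putting It Together.** Adding $A$, $B$ and the contribution of the arms that are not far proves Theorem 5.1. ∎

## Appendix E. Proof of Technical Lemmas

### E.1 Proof of Lemma 3.1

For $u,v\ge0$, let $\phi(u,v)=(1-a)u^2+av^2-u^{2-2a}v^{2a}$, so that $H_a(P,Q)=\int\phi(\sqrt p,\sqrt q)$. We prove a pointwise inequality. By continuity, all arguments may be assumed positive.

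Concavity in $a$ gives $\phi\ge a(u-v)^2$. With $w=(v/u)^{2a}$, we also have $\phi=u^2f(w)$, where $f(w)=1-a+aw^{1/a}-w$. Here $f(1)=0$. The derivative $f'(w)=w^{1/a-1}-1$ has the sign of $w-1$ and at least its magnitude. Hence $\phi\ge u^2(1-w)^2/2$.

The partial derivatives satisfy
$$|\partial_u\phi|=2(1-a)u|1-w|,\qquad |\partial_v\phi|=2av\big|1-(u/v)^{2-2a}\big|\le2a|u-v|(1+u/v).$$
Away from the diagonal $u=v$, the two lower bounds on $\phi$ therefore give
$$|\partial_u\sqrt\phi|\le\sqrt2,\qquad |\partial_v\sqrt\phi|\le\sqrt a\,(1+u/v).$$
Thus $\sqrt\phi$ is $\sqrt2$-Lipschitz in $u$. It is $\sqrt2e^{1/(2a)}$-Lipschitz in $v$ on the region $v\ge v_0:=ue^{-1/(2a)}$.

For $v\le v_0$, monotonicity in $v$ gives
$$u^2/6\le u^2(1-1/e)^2/2\le\phi(u,v_0)\le\phi(u,v)\le u^2.$$
With $\bar v=\max\{v,v_0\}$, it follows that $\phi(u,\bar v)\le\phi(u,v)\le6\phi(u,\bar v)$ for every $v$. The map $v\mapsto\bar v$ is 1-Lipschitz. Changing first $v$ and then $u$, we obtain
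$$\sqrt{\phi(u,v)}\le\sqrt6\Big(\sqrt{\phi(u',v')}+\sqrt2|u-u'|+\sqrt2e^{1/(2a)}|v-v'|\Big).$$
Square this inequality, use $(x+y+z)^2\le3(x^2+y^2+z^2)$, and integrate. Since $\int(\sqrt p-\sqrt{p'})^2=2h^2(P,P')$, the lemma follows. ∎

### E.2 A Maximal Inequality

The following inequality is standard; see, for example, Ménard and Garivier (2017). We include the proof because we allow arbitrary families.

**Lemma E.1.** *Let $\hat\mu_s$ be the average of $s$ i.i.d. draws from $\nu_\mu$. For $n\ge1$ and $z>0$,*
$$\mathbb P\big(\exists s\ge n:\ \hat\mu_s\le\mu,\ \mathrm{kl}(\hat\mu_s,\mu)\ge z\big)\le e^{-nz}.$$
*The same bound holds with $\hat\mu_s\ge\mu$.*

*Proof.* Fix $u<\mu$, and take $\lambda<\lambda_\mu$ such that $g=(\lambda-\lambda_\mu)u-b(\lambda)+b(\lambda_\mu)$ is nonnegative. The likelihood ratio of parameter $\lambda$ to parameter $\lambda_\mu$ is a nonnegative martingale with mean one. It is at least $e^{ng}$ whenever $s\ge n$ and $\hat\mu_s\le u$. Ville's inequality and optimization over $\lambda$ give
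$$\mathbb P(\exists s\ge n:\hat\mu_s\le u)\le e^{-n\,\mathrm{kl}(u,\mu)}.$$
The set $\{u\le\mu:\mathrm{kl}(u,\mu)\ge z\}$ is a half-line, so an increasing union of these events gives the claim. The upper tail is symmetric. ∎
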